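# FIXED-STEP PRIMAL AND HKM AFFINE SCALING FAIL ON EVERY BOUNDED NONPOLYHEDRAL SPECTRAHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the known counterexamples to affine scaling for semidefinite programming are instances of a general law. We assume that the primal feasible region is bounded and contains a positive definite matrix; nondegeneracy is not assumed. The primal affine-scaling algorithm with a fixed step size $\lambda\le 2/3$ converges to an optimal solution for all objectives and starting points if and only if the region is a polytope. For almost every objective and every $\lambda\in(0,1)$, it converges to the optimal solution from all nearby interior points if and only if that solution is an isolated extreme point. We also classify a family of primal-dual directions, defined by means, which contains the HKM and NT directions. The long-step algorithm can jam, in the sense that the dual iterates travel a finite distance and stop in the interior, if and only if the region is not a polytope and the mean satisfies an integral condition. It then jams for every objective outside a proper subspace, from an open set of starting points. The HKM direction satisfies the condition and the NT direction does not.

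*Key words and phrases.* Semidefinite Programming, Affine-Scaling Algorithm, Spectrahedron, Global Convergence Analysis.

## 1. Introduction

Let $\mathcal S(n)$ be the space of real symmetric $n\times n$ matrices, with $C\bullet X=\operatorname{tr}(CX)$. Our subject is the semidefinite programming (SDP) problem

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } Z+\sum_i y_iA_i=C,\quad Z\succeq0.\tag{2}$$

The feasible region $K$ of (1) is called a spectrahedron. **Throughout, $K$ is bounded, has more than one point, and contains a positive definite matrix.**

The primal affine-scaling algorithm goes back to Dikin [5]. For linear programming (LP), Tsuchiya and Muramatsu [24] proved that it converges to an optimal solution when each step goes a fixed fraction $\lambda\le2/3$ of the way to the boundary. Mascarenhas [13] showed that some restriction on $\lambda$ is needed. For SDP, the continuous trajectories were studied by Faybusovich [6] and by Goldfarb and Scheinberg [7]. Muramatsu [17], however, found a $2\times2$ problem on which the discrete algorithm can converge to a non-optimal point. Vanderbei [25] had found the same behavior in a semi-infinite LP.

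The primal-dual affine-scaling algorithm of Monteiro, Adler and Resende [15] was extended to SDP by de Klerk, Roos and Terlaky [4]. Muramatsu and Vanderbei [19] examined its long-step version on the problem of [17]. They proved that it can fail with the HKM direction [8, 11, 14], which they call HRVW/KSH/M, and that it always solves this problem with the NT direction [20].

Each of these negative results concerns one example. They leave open whether affine scaling works on some class of regions larger than the polytopes, and which property of a primal-dual direction causes the failure. We prove the following.

1. For fixed $\lambda\le2/3$, the primal algorithm is globally convergent for all objectives if and only if $K$ is a polytope (Theorem 12).
2. For almost every objective and every $\lambda\in(0,1)$, the primal algorithm is locally convergent if and only if the optimal solution is an isolated extreme point (Theorem 6). For instance, it fails for almost every objective of the max-cut relaxation with $n\ge3$.
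3. For the primal-dual directions of Section 1.2, the kind of failure found in [19] for HKM occurs if and only if $K$ is not a polytope and an explicit integral is finite (Theorem 3).

The main difficulty lies in the primal algorithm. In the example of [17], every boundary point is both smooth and extreme. In general, the smooth part of the boundary is ruled by faces. The iterates slide along a face into a corner, where the problem can be degenerate and where descent edges may begin. We rescale such a corner at three different rates and obtain a limit problem which has an explicit self-similar orbit.

### 1.1. The Primal Direction

Let $\mathcal L=\{H\in\mathcal S(n): A_i\bullet H=0\text{ for all }i\}$, and let $K^\circ$ be the set of positive definite matrices in $K$. For $X\in K^\circ$, put $\langle H,H'\rangle_X=\operatorname{tr}(X^{-1}HX^{-1}H')$. Define $h\in\mathcal L$ by

$$\langle h,H\rangle_X=C\bullet H\qquad(H\in\mathcal L).$$

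Equivalently, $h$ is the projection of $XCX$ onto $\mathcal L$ in this inner product. For $C$ not constant on $K$, one iteration is

$$X^+=X-th,\qquad t=\lambda/\nu,\tag{3}$$

where $\lambda\in(0,1)$ is fixed. For *long steps*, $\nu$ is the largest eigenvalue of $X^{-1/2}hX^{-1/2}$. For *short steps*, $\nu=\|h\|_X$. We treat both. The iteration is invariant under congruences $X\mapsto RXR^T$ and under positive scaling of the objective.

### 1.2. The Primal-Dual Directions

By a *mean* we understand a continuous function $\varphi(a,b)>0$ of $a,b>0$ which is symmetric, nondecreasing in each argument and homogeneous of degree one, with $\varphi(1,1)=1$. We also require

$$\kappa(s)=\varphi(1,s)/\sqrt s$$

to be monotone on $(0,1]$.

Given interior feasible $X$ and $Z$, choose $Q$ with $Z=QQ^T$ and $Q^TXQ=\operatorname{diag}(w)$. The direction associated with $\varphi$ is the solution $\Delta X\in\mathcal L$, $\Delta Z\in\mathcal L^\perp$ of

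$$(Q^T\Delta XQ)_{ij}=-\varphi(w_i,w_j)\,\big(Q^{-1}(Z+\Delta Z)Q^{-T}\big)_{ij}.\tag{4}$$

It does not depend on the choice of $Q$. The arithmetic mean gives the HKM direction, the geometric mean gives the NT direction, and the harmonic mean gives HKM with primal and dual interchanged. Entrywise multiplication by a mean is a familiar device in matrix analysis [9], and another family joining these three directions was studied in [18].

The long-step algorithm moves to $(X,Z)+\alpha(\Delta X,\Delta Z)$, where $\alpha$ is $\lambda$ times the largest step keeping both matrices positive semidefinite. By the diagonal equations in (4), the gap $X\bullet Z$ is multiplied by $1-\alpha$. We say that the algorithm *jams* if

$$\sum_k\|Z_{k+1}-Z_k\|<\infty\qquad\text{and}\qquad\lim_k Z_k\succ0.$$

This is the behavior exhibited in [19, Theorem 1]. Our assumption on $K$ implies $0\notin K$, so the gap of a jamming sequence stays bounded away from zero.

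### 1.3. Notation and Organization

We write $d=\dim\mathcal L$ and $\partial K=K\setminus K^\circ$. The norm $\|\cdot\|$ is the Frobenius norm, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Open sets of feasible points are open relative to the equality constraints.

Section 2 describes the boundary of $K$. Section 3 classifies the primal-dual directions. Section 4 constructs the failing sequences of the primal algorithm, and Section 5 proves its convergence on polytopes. Section 6 contains some concluding remarks.

## 2. The boundary of the feasible region

For $Y\in K$, let the columns of $E$ be a basis of $\ker Y$, and put

$$F(Y)=\{X\in K: XE=0\},$$

$$\mathcal F(Y)=\{H\in\mathcal L:HE=0\},\qquad \mathcal T(Y)=\{H\in\mathcal L:E^THE=0\}.$$

Then $F(Y)$ is the smallest face of $K$ containing $Y$, and $\mathcal F(Y)$ is its direction space [21].

We use the following facts from [2].

- Sets and maps defined from polynomial inequalities by first-order formulas are semialgebraic.
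- A semialgebraic set has a finite partition into connected semialgebraic analytic manifolds, on each of which finitely many given semialgebraic maps are analytic.
- If $A$ is nonempty and semialgebraic, then $\bar A\setminus A$ has smaller dimension than $A$.

Consequently, $\partial K$ has an open dense semialgebraic subset $\Sigma$ which is an analytic hypersurface, and on which $\operatorname{rank}Y$ and $\dim\mathcal F(Y)$ are locally constant.

**Lemma 1.** *The tangent space of $\Sigma$ at $Y$ is $\mathcal T(Y)$. The differential of the map $Y\mapsto\ker Y$ on $\Sigma$ has null space $\mathcal F(Y)$, so this map has locally constant rank. If $K$ is not a polytope, then $\mathcal F(Y)\ne\mathcal T(Y)$ for some $Y\in\Sigma$.*

*Proof.* Differentiating $YE=0$ along a tangent vector $H$ gives $HE+Y\dot E=0$, and hence $E^THE=0$. Also $\mathcal T(Y)\neq\mathcal L$, because $E^T(X-Y)E\succ0$ for $X\in K^\circ$. Thus $\mathcal T(Y)$ is the tangent hyperplane. The kernel is stationary exactly when $Y\dot E=0$, that is, when $HE=0$.

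Suppose that $\mathcal F=\mathcal T$ on all of $\Sigma$. Then the kernel is constant on each of the finitely many components of $\Sigma$. So $\partial K$ is covered by finitely many supporting hyperplanes $\{e^TXe=0\}$. Any segment from $K^\circ$ to a point outside $K$ crosses one of them, and therefore $K$ is a polytope. □

The next lemma will be used twice to bound a search direction.

**Lemma 2.** *Let $G\in\mathcal S(d)$ and $\omega_1,\dots,\omega_d>0$ satisfy*

$$|G_{ab}|\le\Gamma/\omega_a,\qquad \xi^TG\xi\ge\Gamma^{-1}\sum_a\xi_a^2/\omega_a$$

*for all $a,b,\xi$. Then $|(G^{-1})_{ab}|\le\Gamma'\min(\omega_a,\omega_b)$, where $\Gamma'$ depends only on $\Gamma$ and $d$.*

*Proof.* Let $\Omega=\operatorname{diag}(\omega)$. The matrix $\Omega G$ has entries bounded by $\Gamma$ and determinant at least $\Gamma^{-d}$. By Cramer's rule, $G^{-1}\Omega^{-1}$ is bounded. The symmetry of $G^{-1}$ gives the claim. □

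## 3. The primal-dual directions

The goal of this section is the following classification.

**Theorem 3.** *For any mean $\varphi$ and any $\lambda\in(0,1)$, the following are equivalent.*

*(a) The long-step primal-dual algorithm jams for some $C$ and some starting point.*

*(b) $K$ is not a polytope, and*

$$\int_0^1\frac{ds}{s\,\kappa(s)}<\infty.\tag{5}$$

*(c) For every $C$ outside a proper linear subspace of $\mathcal S(n)$, there is a nonempty open set of starting points from which the algorithm jams and $X_k$ converges to a non-optimal point.*

We first extend the direction to pairs with $X\in K^\circ$ and arbitrary $Z\succ0$. With $Q$ and $w$ as in (4), write $\tilde H=Q^THQ$ and $\varphi_{ij}=\varphi(w_i,w_j)$, and put

$$G(H,H')=\sum_{i,j}\tilde H_{ij}\tilde H'_{ij}/\varphi_{ij}.$$

Let $\Delta\in\mathcal L$ solve $G(\Delta,H)=-C\bullet H$ for all $H\in\mathcal L$, and set $S_{ij}=-\tilde\Delta_{ij}/\varphi_{ij}$. Then

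$$S\bullet\tilde H=C\bullet H\qquad(H\in\mathcal L).\tag{6}$$

If $Z$ is dual feasible, the unique solution of (4) is $\Delta X=\Delta$, $\Delta Z=QSQ^T-Z$. Multiplying $Z$ by $\beta>0$ divides both $\Delta$ and $S$ by $\beta$.

Since $K$ is bounded, $\mathcal L^\perp$ contains a matrix $Z_*\succ0$. Fix $Y\in\Sigma$, let $q=\dim\ker Y$, and consider $(X,Z)$ near $(Y,Z_*)$. Let $X'\in\Sigma$ be a nearest boundary point to $X$, and put $s=\|X-X'\|$.

The $q$ smallest eigenvalues of $X$ are $\asymp s$. The upper bound is Weyl's inequality. For the lower bound, fix $X^\circ\in K^\circ$ and note that $X-\theta(X^\circ-X)\succeq0$ for some $\theta\asymp s$. We may therefore split the indices into sets $B$ and $N$, with $w_i\asymp1$ on $B$ and $w_i\asymp s$ on $N$. Put $\mu=\varphi(1,s)\in[s,1]$. Then $\varphi_{ij}$ has order $1$, $\mu$ and $s$ on the blocks $BB$, $BN$ and $NN$, respectively.

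**Lemma 4.** *The matrix $S$ is bounded for $(X,Z)$ near $(Y,Z_*)$.*

*Proof.* From $XQ=Q^{-T}\operatorname{diag}(w)$, the columns $Q_N$ satisfy $X'Q_N=O(s)$. Hence $Q_N=E+O(s)$, where $E$ is a uniformly well-conditioned basis of $\ker X'$. It follows that

$$\tilde H_{\cdot N}=Q^THE+O(s\|H\|),\qquad \tilde H_{NN}=E^THE+O(s\|H\|).\tag{7}$$

Take an orthonormal basis $(H_a)$ of $\mathcal L$ adapted to $\mathcal F(X')\subseteq\mathcal T(X')\subset\mathcal L$. Put $\omega_a=1$ for the vectors in $\mathcal F(X')$, $\omega_a=\mu$ for the other vectors in $\mathcal T(X')$, and $\omega_a=s$ for the last vector. By (7),

$$(\tilde H_a)_{ij}/\varphi_{ij}=O(1/\omega_a)\quad\text{for all } i,j.\tag{8}$$

So $G(H_a,H_b)=O(1/\omega_a)$.

The dimensions of $\mathcal F$ and $\mathcal T$ are locally constant. Hence the distances from $H$ to $\mathcal F(X')$ and $\mathcal T(X')$ are $O(\|HE\|)$ and $O(\|E^THE\|)$, uniformly in $X'$. For $H=\sum\xi_aH_a$, this and (7) give

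$$\sum_a\frac{\xi_a^2}{\omega_a}=O\Big(\|H\|^2+\frac{\|HE\|^2}{\mu}+\frac{\|E^THE\|^2}{s}\Big)=O(G(H,H)).$$

By Lemma 2, the $a$-th coordinate of $\Delta$ is $O(\omega_a)$. Now (8) shows that $S$ is bounded. □

The curvature of the boundary enters through the block $S_{BN}$.

**Lemma 5.** *Suppose that $\mathcal F(Y)\ne\mathcal T(Y)$. For every $C$ outside a proper linear subspace, $Y$ is not optimal and $\|S_{BN}\|$ is bounded away from zero near $(Y,Z_*)$.*

*Proof.* Let $G_0$ be the sum defining $G$, restricted to $i,j\in B$ and evaluated at $(Y,Z_*)$. It is independent of the choice of $Q$. Let $\mathcal E$ consist of those $C$ for which some $f\in\mathcal F(Y)$ satisfies

$$C\bullet H=G_0(f,H)\qquad(H\in\mathcal T(Y)).$$

Since $\dim\mathcal F(Y)<\dim\mathcal T(Y)$, the set $\mathcal E$ is a proper subspace. If $Y$ is optimal, then $C$ vanishes on $\mathcal T(Y)$, so $C\in\mathcal E$.

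Suppose that $S_{BN}\to0$ along a sequence tending to $(Y,Z_*)$. By Lemma 4, we may assume that $Q$, $S$ and $\Delta$ converge. In the limit $\tilde\Delta_{\cdot N}=0$, so $\Delta\in\mathcal F(Y)$. For $H\in\mathcal T(Y)$ we have $\tilde H_{NN}=0$ in the limit, and (6) becomes $C\bullet H=-G_0(\Delta,H)$. Thus $C\in\mathcal E$. □

*Proof of Theorem 3.* Clearly (c) implies (a).

*(b) implies (c).* Choose $Y$ by Lemma 1 and $C$ as in Lemma 5. For a fixed large $\beta$, the matrix $\bar Z=C+\beta Z_*$ is interior dual feasible, and $\bar Z/\beta$ is close to $Z_*$. By scaling, the bounds of Lemmas 4 and 5 hold near $(Y,\bar Z)$. In particular, $\Delta X$ and $\Delta Z$ are bounded there.

Put $R_{ij}=\tilde\Delta_{ij}/\sqrt{w_iw_j}$. The diagonal blocks of $R$ are bounded, whereas $\|R_{BN}\|\asymp\kappa(s)$. The function $\kappa$ varies by a bounded factor on each interval $[s,2s]$, so (5) implies $\kappa(s)\to\infty$ as $s\to0$. In a small enough neighborhood, the primal constraint therefore determines the step. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $R_{BN}$, then

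$$\alpha=(1+o(1))\lambda/\sigma_1\asymp1/\kappa(s),$$

$$\frac{\det X^+}{\det X}=\det(I+\alpha R)=\prod_i\Big(1-\lambda^2\frac{\sigma_i^2}{\sigma_1^2}\Big)+o(1)\le1-\frac{\lambda^2}2.$$

We have $\det X\asymp s^q$. So, as long as the iterates stay in the neighborhood, all $s_k$ are $O(s_0)$, and each dyadic interval contains a bounded number of them. The total distance traveled is then at most

$$O\Big(\sum_k\frac1{\kappa(s_k)}\Big)=O\Big(\int_0^{O(s_0)}\frac{ds}{s\kappa(s)}\Big),$$

which tends to zero with $s_0$. By induction, a sequence starting close enough to $(Y,\bar Z)$ never leaves the neighborhood. It has finite length, and its limit is as close to $(Y,\bar Z)$ as we wish. This proves (c).

*(a) implies (b).* Along a jamming sequence, $Q$ and $Q^{-1}$ are bounded. Also $\sum\alpha_k<\infty$, since the gap does not tend to zero. Hence the numbers $\eta_k=\alpha_k\|Z_k+\Delta Z_k\|$ are summable. For large $k$ the primal constraint determines the step, so $\alpha_kR$ has the eigenvalue $-\lambda$. By (4),

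$$\lambda\le O(\eta_k)\max_{i,j}\frac{\varphi_{ij}}{\sqrt{w_iw_j}}.$$

Thus $\kappa$ is unbounded, and hence nonincreasing. Since $X_k\succeq(1-\lambda)^kX_0$, all ratios $w_i/w_j$ are at least $c(1-\lambda)^k$ for some $c\in(0,1)$. We conclude that $\sum_k1/\kappa(c(1-\lambda)^k)<\infty$, which is equivalent to (5).

Finally, suppose that $K$ is a polytope. For each facet, choose $e\ne0$ in the kernel of all its matrices, and put $\ell(X)=e^TXe$. The affine map $X\mapsto Xe$ vanishes on the facet, so it is a fixed vector times $\ell(X)$. With $\tilde e=Q^{-1}e$, this gives $w_i\tilde e_i=O(\ell(X))$. Using $\varphi_{ij}\le w_i+w_j$, we obtain

$$|\ell(X_{k+1})-\ell(X_k)|\le O(\eta_k)\sum_{i,j}(w_i+w_j)|\tilde e_i\tilde e_j|=o(\ell(X_k)).$$

But the facet which determines the step has $\ell(X_{k+1})=(1-\lambda)\ell(X_k)$. This is a contradiction. □

**Remark.** The power mean $((a^p+b^p)/2)^{1/p}$ satisfies (5) exactly when $p>0$. Interchanging primal and dual replaces $\varphi$ by $ab/\varphi$, and hence $p$ by $-p$. So for $p<0$ the same failure occurs with the roles reversed, on problems whose dual region is bounded and nonpolyhedral. Among the power means, only the NT direction ($p=0$) is free of jamming on both sides.

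## 4. The primal direction on a curved region

An extreme point of $K$ is *isolated* if some neighborhood of it contains no other extreme point. In this section we prove the following dichotomy.

**Theorem 6.** *For almost every $C$, problem (1) has a unique optimal solution $X^*$, and the following holds for every $\lambda\in(0,1)$, with long or short steps.*

*(i) If $X^*$ is an isolated extreme point, then (3) converges to $X^*$ from every point of $K^\circ$ sufficiently close to $X^*$.*

*(ii) Otherwise, every neighborhood of $X^*$ contains a point of $K^\circ$ from which (3) converges to a non-optimal point. For short steps, and for long steps with $\lambda\le4/5$, it contains a nonempty open set of such points.*

The non-optimal limit will be the minimizer of the objective on a face $F(Y)$ with $Y\in\Sigma$. Denote this minimizer by $\bar X=\bar X(Y,C)$ when it is unique. Since $\ker Y\subseteq\ker\bar X$, a congruence brings the pair to the form

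$$\bar X=\begin{pmatrix}I&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}Y_{11}&Y_{12}&0\\Y_{21}&Y_{22}&0\\0&0&0\end{pmatrix},$$

with block sizes $n_1\ge1$, $n_2\ge0$ and $n_3=\dim\ker Y$. If $n_2=0$, the second block row and column are omitted in what follows. For any matrix $H$, let $H^\flat$ be its leading block of order $n_1+n_2$, and let $H^\sharp$ be the block to the right of $H^\flat$. Thus $Y^\flat\succ0$.

Give the block $(i,j)$ the *weight* $i+j-2$. Let $\mathcal L_k$ consist of those $H\in\mathcal L$ whose blocks of weight greater than $k$ vanish. These spaces depend only on the two kernels. In particular,

$$\mathcal L_3=\mathcal T(Y),\qquad\mathcal L_1=\{H\in\mathcal F(Y):H_{22}=0\}.$$

On a compact convex set, almost every linear function has a unique minimizer. Hence there is an open dense semialgebraic set $\mathcal G\subseteq\Sigma\times\mathcal S(n)$ on which $\bar X$ is well defined and analytic, and on which $\operatorname{rank}\bar X$, $\operatorname{rank}(\partial\bar X/\partial C)$ and all $\dim\mathcal L_k$ are locally constant. Its complement has measure zero.

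Call $C$ *generic* if (1) has a unique optimal solution and $\mathcal G_C=\{Y:(Y,C)\in\mathcal G\}$ is dense in $\Sigma$. By Fubini's theorem, almost every $C$ is generic. Fix such a $C$, and define on $\mathcal G_C$

$$v(Y)=C\bullet(\bar X(Y,C)-X^*)\ge0.$$

**Lemma 7.** *If $X^*$ is not an isolated extreme point, then for every $\eta>0$ there is $Y_0\in\mathcal G_C$ with $v(Y_0)<\eta$ and $dv(Y_0)\ne0$.*

*Proof.* Suppose not. Then $v$ is constant on each of the finitely many components of $\{v<\eta\}$. After decreasing $\eta$, we may assume that $v=0$ on this set.

Let $Y\in\mathcal G_C$ satisfy $C\bullet(Y-X^*)<\eta$. Then $v(Y)=0$, so $X^*\in F(Y)$ and $[X^*,Y]\subseteq\partial K$. By density, this inclusion holds for all $Y\in\partial K$ below the level $\eta$. Hence a ray from $X^*$ through a point of $K^\circ$ stays in $K$ up to that level. By closure, so does the ray through any other point of $K$. Thus $X^*$ is the only extreme point below the level $\eta$, a contradiction. □

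Fix such a $Y_0$, and write $\bar X$, $F$, $\mathcal F$ and $\mathcal T$ for the objects belonging to it. Since $dv(Y_0)\neq0$, we have $v(Y_0)>0$, so $\bar X$ is not optimal.

Let $\mathcal M_k$ be the space obtained from $\mathcal L_k$ by keeping only the blocks of weight $k$. Put $\mathcal M=\bigoplus_k\mathcal M_k$, so that $\dim\mathcal M=d$. This space will be the limit of $\mathcal L$ under rescaling. The next lemma determines its structure.

**Lemma 8.** *After a block-diagonal congruence, $\mathcal M$ consists of the matrices*

$$M=\begin{pmatrix}0&V&U\\V^T&P&W\\U^T&W^T&aI\end{pmatrix},\qquad V\in\mathcal V,\ P\in\mathcal P,\ U\in\mathcal U,\ W\in\mathcal W,\ a\in\mathbb R,$$

*where the linear spaces $\mathcal V,\mathcal P,\mathcal U,\mathcal W$ have the following properties.*

*(a) $I\in\mathcal P=\{H_{22}:H\in\mathcal F\}$, and $\dim\mathcal F=\dim\mathcal V+\dim\mathcal P$.*

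*(b) $U^TU\in\mathbb RI$ and $V^TU\in\mathcal W$ for all $U\in\mathcal U$ and $V\in\mathcal V$.*

*(c) There is $U_0\in\mathcal U$ with $U_0^TU_0=I$ such that*

$$C\bullet H=\operatorname{tr}H_{22}+2\operatorname{tr}(U_0^TH_{13})\qquad(H\in\mathcal L_2).$$

*Proof.* We have $\mathcal L_0=0$, because $\bar X$ is an extreme point. By Lemma 1, the blocks $H_{33}$ with $H\in\mathcal L$ form a line spanned by a positive definite matrix. We normalize this matrix to $I$. Let $\mathcal V$ and $\mathcal W$ be the spaces of blocks occurring in $\mathcal M_1$ and $\mathcal M_3$, and define $\mathcal P$ as in (a). The dimension formula follows.

The rank of $\bar X(\cdot,\cdot)$ is constant near $(Y_0,C)$, so its values $X$ satisfy

$$X_{ij}=X_{i1}X_{11}^{-1}X_{1j}\qquad(i,j\in\{2,3\}).\tag{9}$$

All its derivatives lie in $\mathcal L$. By (9), its first derivatives at $(Y_0,C)$ vanish in the blocks $22$, $23$ and $33$.

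*Variation of the objective.* Since $Y_0^\flat\succ0$, SDP duality shows that the objectives minimized over $F$ at $\bar X$ form the cone

$$\mathcal C=\mathcal F^\perp+\{\operatorname{diag}(0,S,0):S\succeq0\}.$$

Near $C$, this cone is a fiber of the constant-rank map $\bar X(Y_0,\cdot)$, and hence a manifold without boundary. So $C$ lies in the relative interior of $\mathcal C$ (compare [3]). This means that

$$C\bullet H=S\bullet H_{22}\quad(H\in\mathcal F)\qquad\text{for some }S\succ0.\tag{10}$$

Moreover, $\partial\bar X/\partial C$ has rank $\operatorname{codim}\mathcal C=\dim\mathcal L_1$. Its image is contained in $\mathcal L_1$, and therefore equals $\mathcal L_1$.

The space $\mathcal P$ contains $(Y_0)_{22}\succ0$, so $S\bullet P-\log\det P$ has a unique minimizer among the positive definite $P\in\mathcal P$. We normalize this minimizer to $I$. Then $S\bullet P=\operatorname{tr}P$ on $\mathcal P$.

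*Variation of the face.* Near $Y_0$, the kernel map on $\Sigma$ is represented by $Y\mapsto(Y^\flat)^{-1}Y^\sharp$. At $Y\in F$, the image of its differential is $(Y^\flat)^{-1}\mathcal H$, where $\mathcal H=\{H^\sharp:H\in\mathcal T\}$. By Lemma 1 and the constant rank theorem, this image is one fixed space $\mathcal N$ for all $Y\in F$ near $Y_0$. The inclusion $Y^\flat\mathcal N\subseteq\mathcal H$ is linear in $Y$, so it extends to all of $F$. Comparing dimensions, we get

$$(Y^\flat)^{-1}\mathcal H=\mathcal N\qquad\text{whenever } Y\in F,\ Y^\flat\succ0.\tag{11}$$

Let $\mathcal U$ be the space formed by the first $n_1$ rows of the elements of $\mathcal N$. Differentiate the relation $\bar X(Y,C)\ker Y=0$ with respect to $Y$. This shows that the $13$ blocks of the derivatives of $\bar X(\cdot,C)$ at $Y_0$ form exactly $\mathcal U$.

Now let $H\in\mathcal L_2$. By (11),

$$\big((Y^\flat)^{-1}\big)_{11}H_{13}\in\mathcal U.$$

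Take $Y=(1-\theta)\bar X+\theta Y_0$ and let $\theta\downarrow0$. The first factor tends to $I$, so $H_{13}\in\mathcal U$. Hence $H$ is the sum of a derivative of $\bar X(\cdot,C)$ and an element of $\mathcal F$. This proves $\mathcal M_2=\mathcal P\oplus\mathcal U$.

By (10), the function $C\bullet H-\operatorname{tr}H_{22}$ on $\mathcal L_2$ depends only on $H_{13}$. It is nonzero because $dv(Y_0)\ne0$. We can therefore write it as $2\operatorname{tr}(U_0^TH_{13})$ with $0\ne U_0\in\mathcal U$.

*Second derivatives.* Given $U\in\mathcal U$ and $V\in\mathcal V$, choose a variation of $Y$ producing the $13$ block $U$, and a variation of $C$ producing the $12$ block $V$. By (9), the second derivative of $\bar X$ along the first variation has $33$ block $2U^TU$. The mixed derivative has $33$ block zero and $23$ block $V^TU$. Both lie in $\mathcal L$, which proves (b). Finally, scaling the third block row and column gives $U_0^TU_0=I$. □

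We now rescale the problem. Let $\delta_\epsilon$ be the congruence by $\operatorname{diag}(I,\epsilon I,\epsilon^2I)$. It multiplies blocks of weight $k$ by $\epsilon^k$. Choose a linear isomorphism $\iota:\mathcal M\to\mathcal L$ which adds only blocks of lower weight to each element of $\mathcal M_k$, and which maps $\mathcal P$ into $\mathcal F$. Then

$$\iota_\epsilon=\delta_\epsilon^{-1}\iota\,\delta_\epsilon\qquad\text{and}\qquad c_\epsilon(M)=\epsilon^{-2}\,C\bullet\iota\delta_\epsilon M$$

are polynomials in $\epsilon$. At $\epsilon=0$, we have $\iota_0M=M$ and, by Lemma 8(c),

$$c_0(M)=C_0\bullet M,\qquad C_0=\begin{pmatrix}0&0&U_0\\0&I&0\\U_0^T&0&0\end{pmatrix}.$$

Let $M\mapsto T_\epsilon(M)$ be iteration (3) for the problem

$$\text{minimize } c_\epsilon(M)\quad\text{subject to }\bar X+\iota_\epsilon M\succeq0.\tag{12}$$

For $\epsilon>0$, this is the original iteration in the coordinates

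$$X=\bar X+\iota\delta_\epsilon M=\delta_\epsilon(\bar X+\iota_\epsilon M).\tag{13}$$

Choose $\rho,\tau\in(0,1)$ with $\rho^2+\tau^2=1$, such that $\tau=\lambda$ for long steps, and $n_2(1-\rho)^2+2n_3\tau^2=\lambda^2$ for short steps. Define

$$\Phi(\epsilon,M)=\big(\sqrt\rho\,\epsilon,\ \delta_{\sqrt\rho}^{-1}T_\epsilon(M)\big).$$

By (13), orbits of $\Phi$ with $\epsilon>0$ represent sequences generated by (3).

**Lemma 9.** *Let $M^*$ be given by $V=0$, $W=0$, $P=(1-\rho)I$, $U=(1+\rho)U_0$ and $a=2(1+\rho)$. Then $(0,M^*)$ is a fixed point of $\Phi$.*

*Proof.* For $U\in\mathcal U$, consider the congruence which subtracts $U^T$ times the first block row from the third, and likewise for columns. By Lemma 8(b), this shear preserves $\bar X+\mathcal M$. It changes the objective only by a constant, so it commutes with $T_0$. When $U$ is the $13$ block of $M$, it takes $\bar X+M\succ0$ to

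$$\hat X=\begin{pmatrix}I&V&0\\V^T&P&\hat W\\0&\hat W^T&\sigma^2I\end{pmatrix},\qquad \hat W=W-V^TU,\quad\sigma^2I=aI-U^TU.\tag{14}$$

We use $(V,P,U,\hat W,\sigma)$, with $\sigma>0$, as coordinates.

Let $V=0$ and $\hat W=0$. Then $\hat XC_0\hat X$ has $22$ block $P^2$, has $13$ block $\sigma^2U_0$, and vanishes in the other weights. So $T_0$ keeps $V$ and $\hat W$ zero, and

$$P^+=P-t\,\mathrm{pr}(P^2),\qquad U^+=U-t\sigma^2U_0,\qquad\sigma^+=\sigma\sqrt{1-t^2\sigma^2},\tag{15}$$

where $\mathrm{pr}$ is the projection onto $\mathcal P$ in the inner product at $P$.

At $M^*$ we have $\sigma=\tau$. The nonzero eigenvalues of $\hat X^{-1/2}h\hat X^{-1/2}$ are $1-\rho$, repeated $n_2$ times, and $\pm\tau$, each repeated $n_3$ times. Since $1-\rho<\tau$, our choice of $\rho$ gives $t=1$ for both step rules. Now (15) multiplies $P$, $U$ and $\sigma$ by $\rho$, and the rescaling undoes this. □

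For long steps, $\nu$ is an eigenvalue of multiplicity $n_3$, so the smoothness of $\Phi$ needs a proof.

**Lemma 10.** *The map $\Phi$ is analytic near $(0,M^*)$.*

*Proof.* Only the length of the long step is in question. Let $\Psi(\epsilon,M)$ be the Schur complement of $(\bar X+\iota_\epsilon M)^\flat$, defined where this block is positive definite. Consider the analytic hypersurface

$$\mathcal Z=\{(\epsilon,M):\operatorname{tr}\Psi=0,\ \partial_a\operatorname{tr}\Psi>0\}.$$

Its part with $\epsilon=0$ is the graph of a function $a$ over a convex set, so it lies in one component $\mathcal Z_0$.

The pairs with $\epsilon>0$ representing relative interior points of $F$ also form a connected subset of $\mathcal Z$. This subset is joined to $\mathcal Z\cap\{\epsilon=0\}$ by the path $(\epsilon,\operatorname{diag}(0,I,0))$, with $\epsilon\ge0$ small. Hence $\mathcal Z_0$ contains a pair representing $Y_0$.

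Near this pair, the representatives of points of $\Sigma$ form a hypersurface. On it $\Psi=0$, because the rank is constant. This hypersurface therefore coincides locally with $\mathcal Z$. By analytic continuation, $\Psi=0$ on all of $\mathcal Z_0$.

Along the ray $M^*-th$ at $\epsilon=0$, we have $\Psi=\tau^2(1-t^2\tau^2)I$, and the leading block is positive definite up to and including $t=1/\tau$. So the ray meets $\mathcal Z_0$ transversally. By the implicit function theorem, nearby rays meet $\mathcal Z_0$ at a parameter value depending analytically on $(\epsilon,M)$. At that value the matrix is positive semidefinite and singular, so this is the step to the boundary. □

**Lemma 11.** *For short steps, and for long steps with $\lambda\le4/5$, the derivative $\Phi'(0,M^*)$ has at least $1+\dim\mathcal F$ eigenvalues of modulus less than one, counted with multiplicity.*

*Proof.* In both cases $\tau\le4/5$ and $\rho\ge3/5$. The coordinate $\epsilon$ gives the eigenvalue $\sqrt\rho$, so we now put $\epsilon=0$. The congruence by $\operatorname{diag}(I,-I,I)$ is a symmetry of (12) which reverses $V$ and $\hat W$. Hence the derivative splits into a part acting on $(P,U,\sigma)$ and a part acting on $(V,\hat W)$. In the second part, $t$ does not vary to first order.

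For the first part, (15) induces a map on $P/\sigma\in\mathcal P$. Near multiples of $I$, we have $\mathrm{pr}(P^2)=P^2$ to first order. On traceless perturbations, the derivative of the induced map is therefore $(2\rho-1)/\rho\in(0,1)$. For long steps $t\sigma$ is constant, and the multiplier along $I$ is the same. For short steps, the multiplier along $I$ is

$$1-\beta\,\frac{1-\rho}{\rho}-(1-\beta)\frac{\tau^2}{\rho^2},\qquad\beta=\frac{2n_3\tau^2}{\lambda^2}\in(0,1].$$

It lies in $(0,1)$ because $\tau^2<1/2$. This gives $\dim\mathcal P$ eigenvalues.

For the second part, define $J:\mathcal V\to\mathcal W$ by $JV=V^TU_0$. Its singular values are at most one. At $M^*$, the matrix $\hat XC_0\hat X$ already lies in $\mathcal M$. So the first variation of $h$ is the projection onto $\mathcal M$ of the first variation of $\hat XC_0\hat X$. From (14), its blocks are

$$h_{12}=(1-\rho)V+J^*\hat W,\qquad h_{23}=(1-\rho)\hat W+\tau^2JV.$$

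The step also creates the $13$ block $-\tau^2U_0$. After removing this block by a shear, we obtain

$$V'=\rho V-J^*\hat W,\qquad\hat W'=\rho\hat W-\tau^2JV+\tau^2JV'.$$

The rescaling multiplies $V'$ by $\rho^{-1/2}$ and $\hat W'$ by $\rho^{-3/2}$. On $\ker J$, the multiplier is $\sqrt\rho$. On the plane belonging to a singular value $j>0$, the matrix is

$$\rho^{-1/2}\begin{pmatrix}\rho&-j\\-\tau^2(1-\rho)j/\rho&1-\tau^2j^2/\rho\end{pmatrix}.$$

Its eigenvalues are $\rho^{-1/2}$ and $\rho^{-3/2}(\rho^2-\tau^2j^2)$. The second lies in $[-7/9,\sqrt\rho\,]$, because $\rho^2-\tau^2\ge-7/25$ and $\rho^{3/2}\ge9/25$. This gives $\dim\mathcal V$ further eigenvalues, and Lemma 8(a) completes the count. □

*Proof of Theorem 6.* Let $C$ be generic.

(i) All other extreme points have objective value at least $C\bullet X^*+\eta$, for some $\eta>0$. Let $g=C\bullet(X-X^*)\le\eta/2$. Then $X^*$ has weight at least $1/2$ in a representation of $X$ by extreme points. Hence $X\pm(X-X^*)\in K$, which gives $\|X-X^*\|_X\le\sqrt n$ and $g\le\sqrt n\,\|h\|_X$. The step reduces the objective by at least $\lambda\|h\|_X\ge\lambda g/\sqrt n$. So $g\to0$, and $X_k\to X^*$.

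(ii) By Lemma 7, we can take $\bar X$ as close to $X^*$ as we wish. We apply Irwin's construction of stable manifolds [10].

Write $z=(\epsilon,M-M^*)$, so that the fixed point is $z=0$, and put $A=\Phi'(0)$. Let $\pi$ be the spectral projector for the eigenvalues of $A$ of modulus less than one. Choose $\gamma<1$ larger than all these moduli. On the Banach space of sequences with norm $\sup_k\gamma^{-k}\|z_k\|$, consider the map

$$(z_k)\longmapsto\big(\pi z_0,\ (z_{k+1}-\Phi(z_k))_k\big).$$

It is continuously differentiable near zero. Its derivative at zero is invertible: one solves the linear recurrence forward on $\operatorname{ran}\pi$ and backward on $\ker\pi$. Hence every small $\xi\in\operatorname{ran}\pi$ determines an orbit $z_k\to0$ with $\pi z_0=\xi$, depending continuously on $\xi$.

The coordinate $\epsilon$ is a left eigenvector of $A$ with eigenvalue $\sqrt\rho$. So it takes the same value at $z_0$ and at $\xi$, and we can make this value positive. By (13), we obtain a sequence generated by (3) which starts arbitrarily close to $\bar X$ and converges to the non-optimal point $\bar X$. This proves the first assertion.

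For the second, let $\Theta\subset\mathcal G_C$ be a small analytic submanifold through $Y_0$ whose tangent space is complementary to $\mathcal F$ in $\mathcal T$. It has dimension $d-1-\dim\mathcal F$. On it $dv\ne0$, and $Y\mapsto\ker Y$ is injective by Lemma 1.

All dimensions in the construction are constant on $\Theta$. So the congruences, the normalizations in Lemma 8, the map $\iota$ and a basis of $\mathcal M$ can be chosen analytically in $Y\in\Theta$. The number $\rho$ does not change. Applying the implicit function theorem with the parameter $Y$, we get a continuous map

$$(Y,\xi)\longmapsto X_0,$$

defined for $Y$ near $Y_0$ and small $\xi$ with $\epsilon>0$. The sequence starting at $X_0$ converges to the non-optimal point $\bar X(Y,C)$.

This map is injective. Indeed, by (13), in the basis belonging to $Y$ we have

$$\rho^{2k}X_k^{-1}\to\epsilon^{-4}\operatorname{diag}(0,0,\tau^{-2}I).$$

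In the original basis, the range of this limit is $\ker Y$. Thus $X_0$ determines $Y$, then $\epsilon$, and then $\xi$ through (13). By Lemma 11, the domain of the map has dimension at least $d$. By invariance of domain, its image contains a nonempty open set. □

**Remark.** The max-cut relaxation $\{X\succeq0:X_{ii}=1\}$ has no isolated extreme point when $n\ge3$. Such a point would have a full-dimensional normal cone, and would therefore be a cut matrix by Laurent and Poljak [12]. But every cut matrix is a limit of Gram matrices of pairwise nonparallel unit vectors in the plane, and these are extreme points. So case (ii) holds for almost every objective.

## 5. The primal direction on a polytope

We can now characterize the regions on which the primal algorithm is globally convergent.

**Theorem 12.** *Let $0<\lambda\le2/3$, with long or short steps. Iteration (3) converges to an optimal solution for every nonconstant objective and every starting point in $K^\circ$ if and only if $K$ is a polytope. If $K$ is not a polytope, case (ii) of Theorem 6 holds for a set of objectives of positive measure.*

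A matrix description of a polytope may contain curved redundant constraints, and these change the search direction. So the convergence statement does not follow directly from the LP theorem. We adapt the local potential argument of Tsuchiya and Muramatsu [24]; see also [16].

We need Stewart's theorem [22]: for a matrix $R$ of full row rank, $(RDR^T)^{-1}RD$ is bounded over all positive diagonal $D$. Apply it to $R=(V_1^{1/2},\dots,V_p^{1/2})$, where the $V_j\succeq0$ are fixed and have positive definite sum. It gives

$$\|X^{-1}V_jX^{-1}\|=O(w_j^{-2})\qquad\text{for } X=\sum_iw_iV_i\succ0,\quad w\ge0,\ w_j>0.\tag{16}$$

Zero weights are covered by continuity. The next lemma extends an estimate of Tseng and Luo [23] for LP.

**Lemma 13.** *If $K$ is a polytope, then $\|h\|=O(C\bullet h)$ uniformly on $K^\circ$.*

*Proof.* Let $K$ have $p$ vertices $V_j$. For each $j$, choose a convex representation of $X$ which maximizes the coefficient of $V_j$. Let $w>0$ be the average of these $p$ representations. Then every convex representation of $X$ has coefficients at most $pw_j$.

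Scan the vertices in order of decreasing weight, and keep those outside the affine hull of their predecessors. Call them $V_0,\dots,V_d$, and put $H_a=V_a-V_0$ for $a\geq1$. There are only finitely many possible bases $(H_a)$.

If $\|H\|_X\le1$, then $X\pm H\in K$. Hence $H$ is a combination of the matrices $V_j-V_0$, over all vertices, with coefficients $O(w_j)$. Each $V_j-V_0$ is a bounded combination of those $H_a$ with $w_a\ge w_j$. So $H=\sum\xi_aH_a$ with $\xi_a=O(w_a)$.

On the other hand, (16) shows that $G_{ab}=\langle H_a,H_b\rangle_X$ is $O(w_a^{-2})$. Thus Lemma 2 applies with $\omega_a=w_a^2$. Put $c_b=C\bullet H_b$. These numbers come from a fixed finite set, so

$$\|h\|=O\Big(\sum_b\omega_b|c_b|\Big)=O\Big(\sum_b\frac{c_b^2}{G_{bb}}\Big)=O(\|h\|_X^2).$$

The last estimate is the Cauchy–Schwarz inequality, and $\|h\|_X^2=C\bullet h$. □

The following inequality is the source of the constant $2/3$ in [16, 24]. We include its short proof.

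**Lemma 14.** *Let $d_1,\dots,d_q\le2/3$, and suppose that $\beta=\sum d_i^2/\sum d_i$ lies in $(0,1]$. If $\prod(1-d_i)\le(1-\beta)^q$, then every $d_i$ equals $\beta$.*

*Proof.* The hypothesis forces $\beta<1$. Put $z_i=(\beta-d_i)/(1-\beta)$. Then

$$\sum\log(1+z_i)\le0,\qquad\sum z_i=\frac{1-\beta}{\beta}\sum z_i^2.$$

If $\beta>2/3$, all $z_i$ are positive, which is impossible. So $\theta=1/(3(1-\beta))\le1$, and $1+z_i\ge\theta$. It follows that $\log(1+z_i)\ge z_i-z_i^2/(2\theta)$, with strict inequality unless $z_i=0$. Since $(1-\beta)/\beta\ge1/(2\theta)$, all $z_i$ vanish. □

*Proof of Theorem 12.* Suppose first that $K$ is not a polytope. The set of extreme points is semialgebraic, so only finitely many of them are isolated. Their convex hull is a proper closed subset of $K$. Hence there is a nonempty open set of objectives for which none of them is optimal, and Theorem 6(ii) applies to almost all of these.

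Now let $K$ be a polytope. By Lemma 13, $X_k$ converges to some $X_\infty$, and

$$\|X_k-X_\infty\|=O(g_k),\qquad g_k=C\bullet(X_k-X_\infty)>0.$$

The steps tend to zero, so $q=\dim\ker X_\infty\ge1$. We have $\det X_k=O(g_k^q)$. Therefore the potential

$$\psi_k=q\log g_k-\log\det X_k$$

is bounded below. We restrict $k$ to a subsequence on which $\liminf(\psi_{k+1}-\psi_k)\ge0$.

Near $X_\infty$, the polytope coincides with a cone having apex $X_\infty$. So, as $X\to X_\infty$ in $K$, we can write $X=(1-\theta)X_\infty+\theta X'$ with $X'\in K$ and $\theta\to0$. In particular,

$$X\succeq(1-o(1))X_\infty.\tag{17}$$

Applying (16) to the vertices together with $X_\infty$, we also see that $X_k^{-1}X_\infty X_k^{-1}$ is bounded.

Put

$$\Pi_k=X_k^{-1/2}X_\infty X_k^{-1/2},\qquad D_k=X_k^{-1/2}(X_k-X_{k+1})X_k^{-1/2}.$$

The $n-q$ nonzero eigenvalues of $\Pi_k$ tend to one. The upper bound follows from (17), and the lower bound from the min-max principle on the range of $X_\infty$. By (3), for every $X\in K$,

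$$t_k\,C\bullet(X-X_\infty)=D_k\bullet\big(X_k^{-1/2}XX_k^{-1/2}-\Pi_k\big).\tag{18}$$

In particular,

$$\lambda^2\le\|D_k\|^2=t_k(g_k-g_{k+1})<t_kg_k=D_k\bullet(I-\Pi_k).$$

So $D_k$ is bounded and $t_k\to\infty$. Passing to a further subsequence, let $D_k\to D$ and $\Pi_k\to\Pi$. The matrix $\Pi$ is an orthogonal projector of rank $n-q$.

Apply (17) to the feasible points $X_k\pm(X_k-X_{k+1})/\|D_k\|$. In the limit, $I-\Pi\pm D/\|D\|\succeq0$, which implies $D\Pi=0$.

Let $d_1,\dots,d_q\le2/3$ be the eigenvalues of $D$ on $\ker\Pi$, and define $\beta$ as in Lemma 14. Then $\beta\in(0,1]$ and

$$\frac{g_{k+1}}{g_k}\to1-\beta,\qquad\frac{\det X_{k+1}}{\det X_k}\to\prod_i(1-d_i).$$

By our choice of subsequence, Lemma 14 applies, and $D=\beta(I-\Pi)$. Hence $D_k+\beta\Pi_k\succ0$ for large $k$. Now (18) gives

$$t_k\,C\bullet(X-X_\infty)\ge-\beta\,(X_k^{-1}X_\infty X_k^{-1})\bullet X-D_k\bullet\Pi_k.$$

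The right-hand side is bounded and $t_k\to\infty$. Therefore $C\bullet X\ge C\bullet X_\infty$ for every $X\in K$. □

## 6. Concluding Remarks

Among bounded spectrahedra, the convergence theorem for fixed-step primal affine scaling holds for polytopes and for nothing else. The choice of matrix description makes no difference, and neither does a smaller fixed step. Boundedness cannot simply be dropped. If $K$ is the whole semidefinite cone and $C\succ0$, the proof of Theorem 6(i) gives global convergence.

Theorem 3 gives a precise form to the observation in [19] that NT is more robust than HKM. It concerns only jamming as defined in Section 1.2. It does not address sequences in which both iterates approach the boundary, and it does not assert global convergence for the NT direction.

The failure of the continuous trajectories of the AHO direction [1], also found in [19], is not universal in the same way. Let $K=\{X\succeq0:\operatorname{tr}X=1\}$, diagonalize $Z(0)$, and write $Z(t)=Z(0)-y(t)I=\operatorname{diag}(z)$. The AHO trajectory is

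$$X_{ij}(t)=e^{-t}X_{ij}(0)\Big(1+\frac{2y(t)}{z_i+z_j}\Big),$$

where the trace condition determines $y(t)\ge0$ with $z>0$. The Cauchy matrix $(1/(z_i+z_j))$ is positive semidefinite. So $X(t)\succ0$ for all $t$, and the gap tends to zero.

Two questions about the primal algorithm remain open. For long steps with $\lambda>4/5$, we have constructed failing sequences but have not shown that their starting points fill an open set. We also do not know whether the dichotomy of Theorem 6 holds for every objective with a unique optimal solution.
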